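\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scalar}[2]{\langle #1 , #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Quantitative positivity of hit-and-run:\\
a universal lower bound for every eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf and Ullrich showed that the Markov operator of the hit-and-run
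algorithm has non-negative spectrum for every target density. We prove that,
in dimension $d\ge2$, it is strictly positive and that its $k$-th largest
eigenvalue, in the max-min sense, is at least $10^{-4}k^{-1/d}$. This holds for
every $k$ and every density, with no assumption on regularity, support or
tails. The bound is optimal up to an absolute constant, simultaneously in $k$
and $d$, and it carries over to slice samplers and Metropolis algorithms along
random lines. The proof uses the representation $MTM^*$ to construct test
functions on balls, and a Hardy inequality with many poles to show that
sufficiently many of these balls can be chosen disjoint.
\end{abstract}

\section{Introduction}

Randomized algorithms for volume computation and numerical integration need
approximate samples from a distribution $\nu$ on $\R^d$, where $d$ is often
large. The hit-and-run algorithm \cite{Sm84} is a standard Markov chain for this
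purpose. It draws a random line through the current state and samples the next
state from the target density on that line. We first recall which properties of
the spectrum of its Markov operator $H$ are known.

The operator $H$ is self-adjoint on $L_2(\nu)$, and the upper end of its
spectrum governs the speed of convergence. Lower bounds on the spectral gap
depend on the geometry of the target. For convex bodies we refer to \cite{LoVe06}
and the recent work \cite{KoVe26}. The lower end of the spectrum can be
controlled without any geometry: Rudolf and Ullrich \cite{RuUl13} proved that
\begin{equation}\label{eq:RU}
 \scalar{Hf}{f}\ge0,\qquad f\in L_2(\nu),
\end{equation}
for every density, so that there is no need to make the chain lazy. Their
argument also covers the random scan Gibbs sampler and the slice sampler, see
\cite{LiWoKo95,MiTi02} for earlier proofs, and Metropolis algorithms with
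positive proposal, see also \cite{Ba05,DoPiDeKo15}. Later work established
comparison inequalities between such chains \cite{RuUl18} and positivity of
further samplers \cite{BoRuSa20,HaTeRu23}.

Inequality \eqref{eq:RU} does not say how positive $H$ is. It holds also for
independent sampling, where the Markov operator has rank one. A bound $H\ge cI$
with $c>0$ is false in general, since $H$ may be compact. A quantitative version
of \eqref{eq:RU} should therefore bound the eigenvalues
$1=\lambda_1(H)\ge\lambda_2(H)\ge\dots$ from below one by one. We define them by
the max-min principle, which does not require compactness. Such information is
available from tomography for special targets, because $H$ is the normal operator
of a weighted X-ray transform. Explicit singular value decompositions are known
for the weights $(1-|x|^2)^a$ on the ball \cite{Ma87,MiMoZo22}, and Gaussian
weights are treated in \cite{Zo26}. These computations rest on rotational
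symmetry.

We show that for every $d\ge2$ and every density the inequality \eqref{eq:RU} is
strict unless $f=0$, and that
\begin{equation}\label{eq:main}
 \lambda_k(H)\,\ge\,10^{-4}\,k^{-1/d}\qquad\text{for all } k\in\N.
\end{equation}
In every dimension there is a density with $\lambda_k(H)\le e\,k^{-1/d}$ for all
$k$, so only the numerical constant can be improved, see
Theorem~\ref{thm:main}. Strictness follows easily from the classical injectivity
of the X-ray transform. The main result is \eqref{eq:main}, which to our
knowledge is new even with a constant that depends on $d$. It says that no choice
of the target brings $H$ closer than $10^{-4}k^{-1/d}$, in operator norm, to an
operator of rank less than $k$. The difficulty lies in the uniformity. Estimates
of traces do not suffice, since a trace may be carried by a few large
eigenvalues. Asymptotic formulas for $k\to\infty$ do not suffice either, since
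the index at which they become accurate depends on the density.

Our technique starts from the representation $H=MTM^*$ of \cite{RuUl13}, in
which $T$ is a projection. We bound $\scalar{Hf}{f}$ from below by finding a
preimage of $f$ under $M$ in the range of $T$. Kook and Vempala \cite{KoVe26}
use dual certificates of this kind for $I-H$ to bound the spectral gap. We apply
them to many functions with disjoint supports. This follows the way in which
eigenvalues of differential operators are counted by Fefferman and Phong, see
\cite{Fe83}, and bounded uniformly in the measure in \cite{Ko93,GrNeYa04}. The
covering arguments in the last two papers lose factors that grow with the
dimension. We obtain the disjoint supports from the Kato--Herbst inequality
\cite{He77} instead, and this leads to an absolute constant.

\section{The procedure}

Let $P$ be a bounded, self-adjoint and positive operator on an
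infinite-dimensional real Hilbert space $\Hil_1$. For $k\in\N$ let
\[
 \lambda_k(P)\,=\,\sup_{\dim V=k}\ \min_{f\in V,\ \norm{f}=1}\scalar{Pf}{f},
\]
where $V$ runs through the subspaces of $\Hil_1$. These numbers list the
eigenvalues above the essential spectrum in decreasing order, with multiplicity.
If there are only finitely many of those, the remaining $\lambda_k(P)$ are equal
to the maximum of the essential spectrum.

Suppose that $P=MTM^*$, where $M\colon\Hil_2\to\Hil_1$ is bounded and $T$ is an
orthogonal projection on a second Hilbert space $\Hil_2$. We call $g\in\Hil_2$ a
\emph{certificate} of $f\in\Hil_1$ if $Tg=g$ and $Mg=f$.

\begin{lemma}\label{lem:cert}
Let $P=MTM^*$ be as above and $\eps>0$.
\begin{enumerate}
\item If $g$ is a certificate of $f$, then
$\norm{f}^4\le\scalar{Pf}{f}\,\norm{g}^2$.
\item If orthonormal vectors $f_1,\dots,f_{2k}$ have certificates
$g_1,\dots,g_{2k}$ with $\norm{g_i}^2\le1/\eps$, then $\lambda_k(P)\ge\eps/2$.
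\end{enumerate}
\end{lemma}

\begin{proof}
We have $\norm f^2=\scalar{f}{MTg}=\scalar{TM^*f}{g}$ and
$\norm{TM^*f}^2=\scalar{Pf}{f}$. The first assertion follows from the
Cauchy--Schwarz inequality.

The Gram matrix of $g_1,\dots,g_{2k}$ has trace at most $2k/\eps$, so its $k$
smallest eigenvalues are at most $2/\eps$. Hence
$\norm{\sum a_ig_i}^2\le 2|a|^2/\eps$ for all $a$ in a $k$-dimensional subspace
of $\R^{2k}$. The vector $\sum a_ig_i$ is a certificate of $f=\sum a_if_i$, and
$\norm f=|a|$. By the first assertion, $\scalar{Pf}{f}\ge\frac\eps2\norm f^2$ on
a $k$-dimensional space.
\end{proof}

The certificates in this lemma need not be orthogonal. The next lemma is
standard and will dispose of degenerate cases.

\begin{lemma}\label{lem:weak}
Let $a>0$ and let $(f_j)$ be unit vectors that converge weakly to zero and
satisfy $\scalar{Pf_j}{f_j}\ge a$. Then $\lambda_k(P)\ge a$ for all $k$.
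\end{lemma}

\begin{proof}
Given $\eta>0$, choose successively $k$ members of the sequence such that
$|\scalar{f_i}{f_j}|\le\eta$ and $|\scalar{Pf_i}{f_j}|\le\eta$ for any two of
them. For small $\eta$ they are linearly independent, and their span shows that
$\lambda_k(P)\ge(a-k\eta)/(1+k\eta)$. Let $\eta\to0$.
\end{proof}

Our last tool is a Hardy inequality with several poles. Let $d\ge2$. For
$0<\alpha<d$ the Riesz potential $I_\alpha=(-\Delta)^{-\alpha/2}$ is given by
\[
 I_\alpha v(x)=\frac1{c_\alpha}\int_{\R^d}\frac{v(x')\,\dint x'}{|x-x'|^{d-\alpha}},
 \qquad
 c_\alpha=\frac{2^\alpha\pi^{d/2}\,\Gamma(\alpha/2)}{\Gamma((d-\alpha)/2)},
\]
and $I_{1/2}I_{1/2}=I_1$, see \cite[Chapter~V]{St70}. Quotients of Gamma
functions will be estimated by Wendel's inequality \cite{We48},
\begin{equation}\label{eq:wendel}
 x^s\Bigl(\frac{x}{x+s}\Bigr)^{1-s}\le\frac{\Gamma(x+s)}{\Gamma(x)}\le x^s,
 \qquad x>0,\ 0<s<1.
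\end{equation}
We write $\omega_d=\pi^{d/2}/\Gamma(d/2+1)$ for the volume of the unit ball.

\begin{lemma}\label{lem:hardy}
Let $Z\subset\R^d$ consist of $N\ge1$ points, and let
$r\colon\R^d\to(0,\infty)$ be measurable with $r(x)\ge\dist(x,Z)/4$. Then
$A=r^{-1/2}I_{1/2}$ is bounded on $L_2(\R^d)$ and
\[
 \norm{A}^2\,\le\,\frac{24\,N^{1/d}}{d-1}.
\]
\end{lemma}

\begin{proof}
The Kato--Herbst inequality \cite{He77} states that, for $w\in H^{1/2}(\R^d)$,
\[
 \int_{\R^d}\frac{|w(x)|^2}{|x|}\,\dint x\le h_d\,\norm{(-\Delta)^{1/4}w}_2^2,
 \qquad
 h_d=\frac{\Gamma((d-1)/4)^2}{2\,\Gamma((d+1)/4)^2}.
\]
By \eqref{eq:wendel} with $s=1/2$ and $x=(d-1)/4\ge1/4$ we have
$h_d\le6/(d-1)$. The symmetric decreasing rearrangement $w^*$ of $|w|$ satisfies
$\norm{(-\Delta)^{1/4}w^*}_2\le\norm{(-\Delta)^{1/4}w}_2$, see
\cite[Sections~7.13 and~7.17]{LiLo01}. The set $\{1/r>t\}$ has volume at most
$N\omega_d(4/t)^d$, so that $(1/r)^*(x)\le4N^{1/d}/|x|$. The Hardy--Littlewood
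rearrangement inequality now gives
\[
 \int_{\R^d}\frac{|w|^2}{r}\,\dint x
 \le4N^{1/d}\int_{\R^d}\frac{w^*(x)^2}{|x|}\,\dint x
 \le\frac{24\,N^{1/d}}{d-1}\,\norm{(-\Delta)^{1/4}w}_2^2 .
\]
Apply this to $w=I_{1/2}v$, where $v$ is a Schwartz function whose Fourier
transform vanishes near the origin. Such $v$ are dense in $L_2(\R^d)$. The bound
extends to all $v$ by Fatou's lemma, because $I_{1/2}$ is continuous from $L_2$
to $L_{2d/(d-1)}$.
\end{proof}

For hit-and-run we will attach a function and a certificate to every ball. If
$\lambda_k(H)$ is small, then Lemma~\ref{lem:cert} allows only few disjoint
balls whose certificate has small norm. Away from the centers of these balls, a
local average of the density is then bounded by a small multiple of its own
Riesz potential. Lemma~\ref{lem:hardy} shows that this is impossible.

\section{Applications}

In this section $d\ge2$, and $\rho\colon\R^d\to[0,\infty)$ is an arbitrary
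integrable function with positive integral. A density on a subset of $\R^d$ is
extended by zero. The algorithms do not depend on the normalization, so we assume
that $\nu(\dint x)=\rho(x)\,\dint x$ is a probability measure. The inner product
$\scalar{\cdot}{\cdot}$ is that of $L_2(\nu)$, and $\sigma$ is the uniform
distribution on the unit sphere $S^{d-1}$.

\subsection{Hit-and-run}\label{sec:har}

For $\theta\in S^{d-1}$ let $p_\theta x=x-(x\cdot\theta)\theta$ and
\[
 H_\theta f(x)=\frac{\int_\R f(x+t\theta)\,\rho(x+t\theta)\,\dint t}
 {\int_\R\rho(x+t\theta)\,\dint t}.
\]
This is the orthogonal projection of $L_2(\nu)$ onto the functions of
$p_\theta x$. The Markov operator of hit-and-run is
$H=\int H_\theta\,\dint\sigma(\theta)$. As shown in \cite[Section~3.1]{RuUl13},
we have $H=MTM^*$ with $\Hil_2=L_2(\nu\otimes\sigma)$ and
\[
 Mg(x)=\int_{S^{d-1}}g(x,\theta)\,\dint\sigma(\theta),\qquad
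 Tg(\cdot,\theta)=H_\theta\,g(\cdot,\theta),
\]
and $T$ is an orthogonal projection.

\begin{theorem}\label{thm:main}
For every $d\ge2$ and every density $\rho$ on $\R^d$ we have
$\scalar{Hf}{f}>0$ for all non-zero $f\in L_2(\nu)$, and
\[
 \lambda_k(H)\,\ge\,10^{-4}\,k^{-1/d},\qquad k\in\N.
\]
If $\rho$ is proportional to $(1-|x|^2)^{(d-2)/2}$ on the unit ball and zero
elsewhere, then $\lambda_k(H)\le e\,k^{-1/d}$ for all $k\in\N$.
\end{theorem}

The proof is given after five lemmas. Fix a unit vector $x$ and let
$S=|p_\theta x|$ with $\theta\sim\sigma$. Then $S^2$ has the distribution
$\mathrm{Beta}(\frac{d-1}2,\frac12)$. Equivalently, $S$ has the density
$2b_d\,s^{d-2}(1-s^2)^{-1/2}$ on $(0,1)$, where
\[
 b_d=\Bigl(\int_0^\pi\sin^{d-2}t\,\dint t\Bigr)^{-1}
 =\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}.
\]
From the definitions, \eqref{eq:wendel} and $\Gamma(1/4)<4$ we obtain
\begin{equation}\label{eq:const}
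 \frac1\pi\le b_d\le\sqrt{\frac{d-1}{2\pi}},\qquad
 c_1=\pi\,d\,b_d\,\omega_d,\qquad
 \frac{c_{1/2}}{\omega_d}\le\sqrt2\,\Gamma(\tfrac14)\Bigl(\frac d2\Bigr)^{5/4}
 \le3\,d^{5/4}.
\end{equation}
Let $S'\ge0$ be independent of $S$ with
$S'^2\sim\mathrm{Beta}(\frac d2,\frac12)$. The product of independent
$\mathrm{Beta}(a,b)$ and $\mathrm{Beta}(a+b,c)$ variables is
$\mathrm{Beta}(a,b+c)$. Hence
\begin{equation}\label{eq:beta}
 \P(SS'\le t)=t^{d-1},\qquad 0\le t\le1.
\end{equation}

We begin with a dimension count for polynomials. It gives the wrong exponent,
but the loss is a bounded factor as long as $\log k$ is at most of order $d^2$.
Let $\Pol_n$ be the space of polynomials on $\R^d$ of degree at most $n$.

\begin{lemma}\label{lem:small}
For all $k\in\N$ we have $\lambda_k(H)\ge\frac16\,k^{-1/(d-1)}$.
\end{lemma}

\begin{proof}
Let $L=\lceil(2k)^{1/(d-1)}\rceil$ and $n=(L-1)d$. Since $L\le3k^{1/(d-1)}$, it
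is enough to show that $\lambda_k(H)\ge1/(2L)$.

Suppose first that $\int|x|^{2n}\,\dint\nu(x)=\infty$, and let
$f_R(x)=\min\{|x|,R\}^n$. Every point of the line $x+\R\theta$ has norm at least
$|p_\theta x|$. Thus
\[
 Hf_R(x)\ge\E\min\{S|x|,R\}^n\ge\E[S^n]\,f_R(x),
\]
and \eqref{eq:beta} gives
$\E[S^n]\ge\E[(SS')^n]=\frac{d-1}{n+d-1}\ge\frac1{2L}$. As $R\to\infty$, the
norm of $f_R$ tends to infinity while $f_R$ stays bounded on bounded sets. So
$f_R/\norm{f_R}$ converges weakly to zero and Lemma~\ref{lem:weak} applies.

Otherwise $\Pol_n\subset L_2(\nu)$. For each $\theta$, the polynomials in
$\Pol_n$ that depend only on $p_\theta x$ form a subspace of dimension
\[
 m=\binom{n+d-1}{d-1}=\prod_{j=1}^{d-1}\Bigl(1+\frac nj\Bigr)\ge L^{d-1}\ge2k,
\]
whereas $\dim\Pol_n=\binom{n+d}{d}=Lm$. Here we use that $\nu$ has a density.
The projection $H_\theta$ fixes this subspace, so its compression to $\Pol_n$ has
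trace at least $m$. By averaging, the same holds for the compression of $H$. The
$j$-th largest eigenvalue of that compression is at most $\lambda_j(H)\le1$.
Therefore $m\le k+Lm\,\lambda_k(H)$, and $k\le m/2$ gives the assertion.
\end{proof}

For large $k$ we use radial test functions with the profile
\[
 \phi(R)=\max\{1-R^{d-1},0\},\qquad R\ge0.
\]
Their certificates come from Abel's classical inversion formula, which takes a
simple form in terms of $S'$. Let
\[
 \chi(t)=(1-2t^{d-1})\,\mathbf 1_{[0,1]}(t),\qquad
 \gamma(s)=\E\,\chi(sS'),\qquad
 \kappa(R)=\E\bigl[\gamma(RS)^2\bigr].
\]

\begin{lemma}\label{lem:bump}
For all $R\ge0$ we have $\E\,\gamma(RS)=\phi(R)$ and
$\kappa(R)\le\min\{1,R^{1-d}\}$. Moreover,
\[
 \kappa(R)\le\frac{11\,b_d}{d-1}\,R^{1-d}\qquad\text{for } R\ge2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:beta} the variable $(SS')^{d-1}$ is uniform on $[0,1]$. With
$q=R^{d-1}$ we get
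\[
 \E\,\gamma(RS)=\int_0^1(1-2qt)\,\mathbf 1_{\{qt\le1\}}\,\dint t=\max\{1-q,0\}.
\]
Since $|\chi|\le\mathbf 1_{[0,1]}$, Jensen's inequality yields
$\kappa(R)\le\P(RSS'\le1)=\min\{1,R^{1-d}\}$. Similarly,
\[
 |\gamma(s)|\le\P(sS'\le1)\le\P(sSS'\le1)=\min\{1,s^{1-d}\}.
\]
Now let $R\ge2$. On $(0,\sqrt3/2]$ the density of $S$ is at most $4b_d\,s^{d-2}$.
The contribution of this interval to $\kappa(R)$ is therefore at most
\[
 4b_d\,R^{1-d}\int_0^\infty\min\{1,s^{2-2d}\}\,s^{d-2}\,\dint s
 =\frac{8\,b_d}{d-1}\,R^{1-d}.
\]
If $S>\sqrt3/2$, then $\gamma(RS)^2\le(3R^2/4)^{1-d}\le(2/3)^{d-1}R^{1-d}$.
Finally, $(d-1)(2/3)^{d-1}\le8/9\le3b_d$ by \eqref{eq:const}.
\end{proof}

The radii of our balls will vary from point to point. The first part of the next
lemma shows that the functions on these balls still cover every point, with a
loss that does not depend on the dimension.

\begin{lemma}\label{lem:radius}
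Let $r\colon\R^d\to(0,\infty)$ be Lipschitz continuous with constant $1/4$.
\begin{enumerate}
\item For every $y\in\R^d$,
\[
 \frac{2\,\omega_d}{15}\le
 \int_{\R^d}\phi\Bigl(\frac{|y-x|}{r(x)}\Bigr)^2\frac{\dint x}{r(x)^d}
 \le\Bigl(\frac53\Bigr)^d\omega_d.
\]
\item If $D=|x-x'|>0$ and $|y-x'|\le r(x')$, then
\[
 \kappa\Bigl(\frac{|y-x|}{r(x)}\Bigr)\le
 \biggl(\frac{33\,b_d}{2(d-1)}+3^{d-1}\sqrt{\frac{3d\,r(x')}{D}}\biggr)
 \Bigl(\frac{r(x)}{D}\Bigr)^{d-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $|y-x|\le r(x)$, then $\frac45r(y)\le r(x)\le\frac43r(y)$. This gives the
upper bound in the first assertion. For the lower bound fix $\theta\in S^{d-1}$
and put $\tilde r(t)=r(y+t\theta)$ and $s(t)=t/\tilde r(t)$. Since
$\tilde r(t)\le r(y)+t/4$, there is a smallest $t_1>0$ with $s(t_1)=1$. On
$[0,t_1]$ the function $s$ is Lipschitz continuous, and
$s'=(1-s\tilde r')/\tilde r\le5/(4\tilde r)$ almost everywhere. Hence
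\[
 \int_0^\infty\phi(s(t))^2\,\frac{t^{d-1}}{\tilde r(t)^d}\,\dint t
 \ge\frac45\int_0^{t_1}\phi(s(t))^2s(t)^{d-1}s'(t)\,\dint t
 =\frac45\int_0^1\phi(s)^2s^{d-1}\,\dint s.
\]
The lower bound follows by using polar coordinates around $y$, because
\[
 d\int_0^1\phi(s)^2s^{d-1}\,\dint s=\frac{2(d-1)^2}{(2d-1)(3d-2)}\ge\frac16.
\]

For the second assertion suppose first that $D\ge3d\,r(x')$. Then
\[
 |y-x|\ge\Bigl(1-\frac1{3d}\Bigr)D\ge\frac56D
 \qquad\text{and}\qquad r(x)\le r(x')+\frac D4\le\frac5{12}D.
\]
So $|y-x|/r(x)\ge2$. The last bound of Lemma~\ref{lem:bump} and
$(1-\frac1{3d})^{d-1}\ge\frac23$ show that the first summand is sufficient.

If $D<3d\,r(x')$, then the square root exceeds one. From
$D\le|y-x|+r(x')\le|y-x|+r(x)+D/4$ we get $\max\{|y-x|,r(x)\}\ge D/3$. Now
$\kappa(R)\le\min\{1,R^{1-d}\}$ shows that the second summand is sufficient.
\end{proof}

We come to the main step.

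\begin{lemma}\label{lem:large}
If $k\ge25^{d^2}$, then $\lambda_k(H)\ge10^{-4}k^{-1/d}$.
\end{lemma}

\begin{proof}
Let $\eps=2\cdot10^{-4}k^{-1/d}$ and assume that $\lambda_k(H)<\eps/2$. For an
open ball $B=B(x,s)$ with center $x$ and radius $s$ define
\[
 f_B(y)=\phi\Bigl(\frac{|y-x|}{s}\Bigr),\qquad
 g_B(y,\theta)=\gamma\Bigl(\frac{|p_\theta(y-x)|}{s}\Bigr).
\]
The function $g_B(\cdot,\theta)$ is bounded and constant on lines with direction
$\theta$, so $Tg_B=g_B$. By Lemma~\ref{lem:bump} we have $Mg_B=f_B$. Thus $g_B$
is a certificate of $f_B$, and $\norm{g_B}^2=\int\kappa(|y-x|/s)\,\dint\nu(y)$.
We call $B$ \emph{heavy} if $\norm{f_B}^2>\eps\norm{g_B}^2$.

By the second part of Lemma~\ref{lem:cert}, there are no $2k$ pairwise disjoint
heavy balls. Moreover, there is an $r_0>0$ such that every heavy ball has radius
larger than $r_0$. Indeed, for heavy balls $B_j$ with radii tending to zero we
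would have $\nu(B_j)\to0$, so that $f_{B_j}/\norm{f_{B_j}}$ would converge weakly
to zero. The first part of Lemma~\ref{lem:cert} and Lemma~\ref{lem:weak} would
then give $\lambda_k(H)\ge\eps$.

We select heavy balls one after another. In each step consider all heavy balls
that are disjoint from those already selected, and take one whose radius is at
most twice the infimum of their radii. This ends after fewer than $2k$ steps.
Let $Z$ be a set of $2k$ points that contains the selected centers. Every heavy
ball $B(x,s)$ meets a selected ball, and the first one that it meets has radius
at most $2s$. Hence $\dist(x,Z)\le3s$. It follows that, with
\[
 r(x)=\max\{r_0,\ \dist(x,Z)/4\},
\]
none of the balls $B(x,r(x))$ is heavy. The function $r$ satisfies the
assumptions of Lemmas~\ref{lem:hardy} and~\ref{lem:radius}. Define
\[
 u(x)=\frac1{r(x)^d}\int_{\R^d}\phi\Bigl(\frac{|y-x|}{r(x)}\Bigr)^2\dint\nu(y),
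 \qquad v=r^{1/2}u.
\]
The first part of Lemma~\ref{lem:radius} shows that $0<\int u\,\dint x<\infty$.
Since $ru\le r_0^{1-d}$, the function $v$ is a non-zero element of $L_2(\R^d)$.

We now use that $B(x,r(x))$ is not heavy, then the lower bound in the first part
of Lemma~\ref{lem:radius}, and then its second part. This gives
\begin{align*}
 r(x)^d\,u(x)
 &\le\eps\int\kappa\Bigl(\frac{|y-x|}{r(x)}\Bigr)\,\dint\nu(y)\\
 &\le\frac{15\,\eps}{2\,\omega_d}\iint\kappa\Bigl(\frac{|y-x|}{r(x)}\Bigr)\,
   \phi\Bigl(\frac{|y-x'|}{r(x')}\Bigr)^2\dint\nu(y)\,\frac{\dint x'}{r(x')^d}\\
 &\le\frac{15\,\eps}{2\,\omega_d}\;r(x)^{d-1}\int
   \biggl(\frac{33\,b_d}{2(d-1)}+3^{d-1}\sqrt{\frac{3d\,r(x')}{|x-x'|}}\biggr)
   \frac{u(x')\,\dint x'}{|x-x'|^{d-1}}.
\end{align*}
Let $A=r^{-1/2}I_{1/2}$, so that $AA^*=r^{-1/2}I_1r^{-1/2}$. After division by
$r(x)^{d-1/2}$ the last inequality reads
\[
 0\le v\le\eps\,(\alpha_1\,AA^*v+\alpha_2\,Av),\qquad
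 \alpha_1=\frac{495\,b_d\,c_1}{4(d-1)\,\omega_d},\quad
 \alpha_2=\frac{15\cdot3^{d-1}\sqrt{3d}\;c_{1/2}}{2\,\omega_d}.
\]
Taking norms in $L_2(\R^d)$ we obtain
\begin{equation}\label{eq:contra}
 1\le\eps\,\bigl(\alpha_1\norm A^2+\alpha_2\norm A\bigr).
\end{equation}
By \eqref{eq:const} we have $\alpha_1\le495\,d/8\le62\,d$ and
$\alpha_2\le\frac{15}2\,3^d\,d^{5/4}\sqrt{3d}$. Lemma~\ref{lem:hardy} with
$N=2k$ gives
\[
 \norm A^2\le\frac{24\,(2k)^{1/d}}{d-1}\le\frac{68\,k^{1/d}}{d}.
\]
Therefore $\alpha_1\norm A^2\le4216\,k^{1/d}$. Since $d^{5/4}\le(5/3)^d$ and, by
assumption, $5^d\le k^{1/(2d)}$, we also have
\[
 \alpha_2\norm A\le108\cdot5^d\,k^{1/(2d)}\le108\,k^{1/d}.
\]
The right-hand side of \eqref{eq:contra} is thus at most
$2\cdot10^{-4}\cdot4324<1$, which is a contradiction.
\end{proof}

It remains to provide the example. Its density belongs to the family of weights
for which Maass \cite{Ma87} computed the singular value decomposition of the
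X-ray transform. We give a direct proof of the case that we need.

\begin{lemma}\label{lem:example}
Let $\rho$ be proportional to $(1-|x|^2)^{(d-2)/2}$ on the unit ball and zero
elsewhere. Then, for every $n\ge0$,
\[
 \lambda_k(H)=\frac{d-1}{n+d-1}\qquad\text{if}\quad
 \binom{n+d-1}{d}<k\le\binom{n+d}{d}.
\]
\end{lemma}

\begin{proof}
Put $\beta_n=(d-1)/(n+d-1)$ and $\Pol_{-1}=\{0\}$. We show that
$Hq-\beta_nq\in\Pol_{n-1}$ for every homogeneous polynomial $q$ of degree $n$.
Since $H$ is self-adjoint, it then acts on $\Pol_n\ominus\Pol_{n-1}$ as
multiplication by $\beta_n$. This proves the lemma, because the polynomials are
dense in $L_2(\nu)$.

With $z=p_\theta x$, one step of the chain leads from $x$ to
$z+\eta\sqrt{1-|z|^2}\,\theta$. Here $\eta$ is independent of $\theta$ and has a
density proportional to $(1-\eta^2)^{(d-2)/2}$ on $(-1,1)$. The odd moments of
$\eta$ vanish. Hence $Hq\in\Pol_n$, and its homogeneous part of degree $n$ is
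$\E\,q(z+i\eta|z|\theta)$. It is enough to evaluate this expression for $|x|=1$.

Write $\theta=x\cos t+\zeta\sin t$ with a unit vector $\zeta\perp x$, and
condition on $\zeta$. The angle $t$ has the density $b_d\sin^{d-2}t$ on
$(0,\pi)$. We have $z+i\eta|z|\theta=a_1x+a_2\zeta$ with
\[
 a_1=(\sin t+i\eta\cos t)\sin t,\qquad a_2=(-\cos t+i\eta\sin t)\sin t.
\]
The point $(y_1,y_2,y_3)=(\sqrt{1-\eta^2}\sin t,\sqrt{1-\eta^2}\cos t,\eta)$
lies on the hemisphere $\{y_1>0\}$ of $S^2$. Its density with respect to the
surface measure $\dint t\,\dint\eta$ is proportional to $y_1^{d-2}$. Thus $y_1$
has the density $(d-1)y_1^{d-2}$ on $(0,1)$. Given $y_1$, the number
$w=-(y_3+iy_2)/(1+y_1)$ is uniformly distributed on a circle with center zero and
radius less than one. Using $y_1^2+y_2^2=1-y_3^2$ we find
\[
 a_1+ia_2=y_1\,\frac{y_1-iy_2}{1+y_3}=y_1\,\frac{1+w}{1-w},\qquad
 a_1-ia_2=y_1\,\frac{y_1+iy_2}{1-y_3}=y_1\,\frac{1-w}{1+w}.
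\]
Therefore $q(a_1x+a_2\zeta)=y_1^nF(w)$, where $F$ is holomorphic in the unit disc
and $F(0)=q(x)$. By the mean value property the expectation equals
$\E[y_1^n]\,q(x)=\beta_nq(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge25^{d^2}$ the lower bound is Lemma~\ref{lem:large}. For smaller $k$ we
have $k^{1/(d-1)}\le25^{d/(d-1)}k^{1/d}\le625\,k^{1/d}$, and
Lemma~\ref{lem:small} gives $\lambda_k(H)\ge k^{-1/d}/3750$.

In the situation of Lemma~\ref{lem:example} we have
$k\le\binom{n+d}{d}\le(e(n+d)/d)^d$. Hence
$\lambda_k(H)\le d/(n+d)\le e\,k^{-1/d}$.

Strict positivity follows from the usual Fourier slice argument, see
\cite[Chapter~II]{Na86}. If
$\scalar{Hf}{f}=\int\norm{H_\theta f}^2\,\dint\sigma(\theta)=0$, then
$H_\theta f=0$ for almost every $\theta$. For such $\theta$ and $\xi\perp\theta$,
the function $e^{i\xi\cdot x}$ depends only on $p_\theta x$, so that
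$\int e^{i\xi\cdot x}f(x)\rho(x)\,\dint x=0$. Since $d\ge2$, these $\xi$ are
dense in $\R^d$. The Fourier transform of $f\rho\in L_1(\R^d)$ is continuous and
therefore vanishes. Thus $f=0$ in $L_2(\nu)$.
\end{proof}

\begin{remark}
Let $C$ be an invertible matrix and use $C\theta/|C\theta|$ as the direction. The
map $x\mapsto C^{-1}x$ turns this preconditioned chain into ordinary hit-and-run
for another density. So strict positivity and \eqref{eq:main} hold for it as
well, with the same constant. We have not tried to optimize this constant, and we
do not know its best value.
\end{remark}

\subsection{Gibbs sampler}

The random scan Gibbs sampler has the Markov operator
$G=\frac1d\sum_{j=1}^dH_{e_j}$, where $e_1,\dots,e_d$ is the standard basis. Here
the bound \eqref{eq:main} holds for a simple reason. The functions of the first
coordinate form an infinite-dimensional space that is fixed by
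$H_{e_2},\dots,H_{e_d}$. Hence $\lambda_k(G)\ge1-1/d$ for all $k$.

In contrast to $H$, the operator $G$ is not strictly positive for any density.
Choose $t>0$ such that $K=\{\rho>t\}$ has positive volume. Translations are
continuous in $L_1(\R^d)$, so for small $h>0$ the set
$\bigcap_{a\in\{0,1\}^d}(K-ha)$ has positive volume. Let $F$ be a subset of it
with positive volume and diameter less than $h$. Then
\[
 f=\frac1\rho\sum_{a\in\{0,1\}^d}(-1)^{a_1+\dots+a_d}\,\mathbf 1_{F+ha}
\]
is bounded and non-zero in $L_2(\nu)$. The integral of $f\rho$ over every line
parallel to a coordinate axis vanishes, and thus $Gf=0$.

\subsection{Slice sampler}

Theorem~\ref{thm:main} cannot hold for all slice samplers. For a uniform target
the simple slice sampler produces independent samples, and its operator has rank
one. The theorem does extend to samplers that move along a random line.

Let $P_\theta$, $\theta\in S^{d-1}$, be a measurable family of $\nu$-reversible
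Markov kernels with $P_\theta(x,x+\R\theta)=1$. Assume that each $P_\theta$ is a
positive operator, and let $P=\int P_\theta\,\dint\sigma(\theta)$. We have
$P_\theta H_\theta=H_\theta$ and, by taking adjoints,
$H_\theta P_\theta=H_\theta$. Consequently
\[
 P_\theta-H_\theta=(I-H_\theta)P_\theta(I-H_\theta)\ge0,
\]
and $\scalar{Pf}{f}\ge\scalar{Hf}{f}$ for all $f$. This comparison is a special
case of \cite[Lemma~1]{RuUl18}. Together with Theorem~\ref{thm:main} it gives
\begin{equation}\label{eq:line}
 \scalar{Pf}{f}>0\quad\text{for } f\ne0,
 \qquad\lambda_k(P)\ge10^{-4}k^{-1/d}\quad\text{for } k\in\N.
\end{equation}

In the hybrid slice sampler based on hit-and-run, $P_\theta$ draws a level $t$
uniformly from $(0,\rho(x))$ and then a point uniformly from
$(x+\R\theta)\cap\{\rho>t\}$. On each level set the second step is a projection,
so $P_\theta$ is positive by \cite[Section~3.3]{RuUl13}. Hence this sampler
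satisfies \eqref{eq:line} for every density.

\subsection{Metropolis algorithm}

Again some restriction is needed, since the independent Metropolis algorithm with
proposal $\nu$ has rank one. We consider the proposal $x+W\theta$, where
$\theta\sim\sigma$ and $W$ is an independent real random variable with
non-negative characteristic function. Examples are centered normal, Laplace and
Cauchy variables of any scale. The proposal is accepted with probability
$\min\{1,\rho(x+W\theta)/\rho(x)\}$.

Let $P_\theta$ be the resulting kernel for fixed $\theta$. It is reversible,
because $W$ is symmetric. Its positivity follows from the decomposition into
level sets used in \cite[Section~3.4]{RuUl13}. Let $f\in L_2(\nu)$ and
$f_t=f\,\mathbf 1_{\{\rho>t\}}$, which belongs to $L_2(\R^d)$ for $t>0$. Rejected
moves make a non-negative contribution to $\scalar{P_\theta f}{f}$, so
\begin{align*}
 \scalar{P_\theta f}{f}
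 &\ge\E\int_{\R^d}f(x)f(x+W\theta)\min\{\rho(x),\rho(x+W\theta)\}\,\dint x\\
 &=\int_0^\infty\E\int_{\R^d}f_t(x)f_t(x+W\theta)\,\dint x\,\dint t.
\end{align*}
The last expectation is non-negative by Plancherel's theorem and the assumption
on $W$. Hence this Metropolis algorithm satisfies \eqref{eq:line} for every
density and every step size.

\end{document}
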